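# Structural Data De-anonymization without a Random Graph Model: The Minimax Link Error of a Degree Sequence

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ji, Li, Srivatsa and Beyah gave conditions for the De-Anonymization (DA) of a random graph with a prescribed degree sequence. We determine how much a degree sequence can guarantee when the graph is fixed and arbitrary. The attacker sees two independent edge samples of an unknown $n$-user graph, taken at rates $p_a$ and $p_u$. Since symmetric users cannot be told apart, we count the links that the attacker's mapping sends to non-links.

First, we give a parameter-free, exhaustive-search attack whose expected link error on every graph is bounded by an explicit function of the degrees. Second, we prove that this function is minimax optimal up to a constant factor, for every degree sequence with degrees between $1$ and $n^{1/5}$ and all rates bounded away from $1$. For $d$-regular graphs in this range, the minimax error per user has order
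$$\min\Big\{d,\sqrt{(\ln n+d\ln d)/(p_ap_u)}\Big\}.$$
At constant rates, the critical degree is therefore $\sqrt{\ln n}$. Third, we give a corresponding condition for identifying users of robustly asymmetric graphs. Finally, we construct a graph on which minimizing edge disagreements misplaces a constant fraction of the links, while our attack misplaces a vanishing fraction.

**Keywords:** De-anonymization; graph matching; degree sequence; minimax lower bound

## 1. INTRODUCTION

A network released without names can often be re-identified by aligning it with an auxiliary network on the same users [2]. The usual theoretical model treats the two networks as independent edge samples of one underlying graph [3]. Ji et al. [1] let this graph be random with an arbitrary degree sequence. They derived sufficient conditions for perfect and $(1-\epsilon)$-perfect DA, and evaluated them on 26 real datasets using each dataset's density and degrees.

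A real dataset, however, need not resemble a random graph with its degrees. This raises a question: *what is the strongest DA guarantee that holds for all graphs with a given degree sequence?*

In general, it cannot be a guarantee about identities. On a disjoint union of equal cliques, every attack identifies one user in expectation, however large the degree. An attack may still recover the alignment up to an approximate symmetry, so that almost every link it attributes to two named users is real. We measure the failure to do so by the *link error*. Our contributions are the following, where $q=p_ap_u$.

- We design Forest-penalized DA (FDA), which uses no seeds and no model parameters. On every graph with degree sequence $D$, its expected link error is $O(\Phi(D))$ for an explicit function $\Phi$ (Theorem 1). Like the scheme $A^*$ of [1], FDA is an exhaustive search.

- We prove that no attack does better in the worst case, beyond a constant factor (Theorem 2). This holds separately for each degree sequence with degrees in $[1,n^{1/5}]$, when $p_a,p_u$ are bounded away from $1$.

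- For graphs with maximum degree at most $d$, at least $nd/4$ edges and asymmetry margin $\gamma$, FDA is $(1-\epsilon)$-perfect when $q\gamma^2d^2\gg\ln n+d\ln d$. Under the side conditions of Theorem 3, this order is necessary.

- We exhibit a fixed graph on which $A^*$ has link error $\Omega(m)$ and FDA has link error $o(m)$, where $m$ is the number of edges (Theorem 4).

Section 2 reviews earlier work, and Section 3 gives the model. Section 4 states the bounds, and Section 5 evaluates them on examples. Section 6 defines FDA. Sections 7 and 8 discuss consequences and open problems. The theorems are proved in the appendices.

## 2. RELATED WORK

### 2.1 Random Underlying Graphs

For Erdős–Rényi graphs, sharp thresholds for exact and partial recovery are known in broad regimes [4][6][7]. In the sparse case, almost all users can be identified once the expected degree of the common graph diverges [5].

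Rácz and Sridhar [8] treat inhomogeneous random graphs. Vassaux [9] gives a general sufficient condition in terms of a self-overlap parameter. He bounds this parameter when the edge probabilities are polynomially smaller than $n^{-1/2}$, and obtains sharp thresholds for sparse Chung–Lu and block models. These results do not determine the worst case over the realizations of a degree sequence.

### 2.2 Fixed Underlying Graphs

The closest work is by Arroyo, Sussman, Priebe and Lyzinski [10], who match a fixed graph to a noisy copy of itself. At constant noise, they prove consistency when every permutation moving $k$ vertices changes at least $Ck\ln n$ adjacencies. They also discuss almost exact recovery and recovery modulo automorphisms.

Judging an alignment by a matching loss appears in Zhang's work on graphons [11]. Robust asymmetry was studied in [12][13].

### 2.3 Remarks

A union bound over all permutations pays $\ln n$ for each user. In our model, it gives link error $O(n\sqrt{d\ln n/q})$ on $d$-regular graphs, which is informative only when $qd\gg\ln n$. We replace $d\ln n$ by $\ln n+d\ln d$ and show that the new order is correct. We know of no earlier minimax rate for a prescribed degree sequence.

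Penalizing by description length is a classical idea [14]. Our lower bound uses an information argument of the kind used for database alignment [15], together with degree-preserving switches.

## 3. SYSTEM MODEL

### 3.1 Data Model

Let $G=(V,E)$ be a fixed simple graph with $n\ge2$ users, $m\ge1$ edges, degrees $d_v$ and maximum degree $\Delta$. For $S\subseteq V$, write $\mathrm{vol}(S)=\sum_{v\in S}d_v$.

As in [1][3], each edge enters the anonymized edge set $A$ with probability $p_a$ and the auxiliary edge set $B$ with probability $p_u$. All these choices are independent. Put $q=p_ap_u>0$. The attacker observes $B$ and $\pi(A)$, where $\pi$ is a uniformly random permutation of $V$. The attacker does not know $G$.

### 3.2 DA Attack

A DA scheme, possibly randomized, returns a permutation $\hat\sigma$. We describe its outcome by $\sigma=\hat\sigma\circ\pi$. User $v$ is *identified* if $\sigma(v)=v$. The outcome is *$(1-\epsilon)$-perfect* if $\sigma$ moves at most $\epsilon n$ users.

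The *common graph* of $\sigma$ is $J_\sigma=\{e\in A:\sigma(e)\in B\}$. The DA Error of [1] equals $2(|A|+|B|-2|J_\sigma|)$. The scheme $A^*$ minimizes it, and so maximizes $|J_\sigma|$.

The *link error* is
$$\Lambda(\sigma)=|\{e\in E:\sigma(e)\notin E\}|=\tfrac12|E\,\triangle\,\sigma(E)|.$$
It vanishes exactly on automorphisms of $G$. It also bounds the number of false links among those that the attacker transfers from the released graph to named users.

For a degree sequence $D$, let $\mathcal G(D)$ be the set of graphs on $V$ whose degrees form the multiset $D$. The *minimax link error* is
$$R(D)=\inf_{\text{schemes}}\ \max_{G\in\mathcal G(D)}\mathbb E\,\Lambda(\sigma).$$
Here the scheme may depend on $D$, $p_a$ and $p_u$.

## 4. DA QUANTIFICATION

### 4.1 Preliminaries

For positive integers $a,b$, define
$$g(a,b)=\min\left\{1,\sqrt{\frac{\ln n+a\ln(2ab)}{qa^2}}\right\}.$$
This function is nonincreasing in $a$ and nondecreasing in $b$.

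List each degree $d_v$ exactly $d_v$ times, and sort the list as $a_1\le\dots\le a_{2m}$. Let $b_z=a_{2m+1-z}$ be the reversed list. Writing $w\sim v$ for adjacency in $G$, define
$$\Phi(G)=\sum_v\sum_{w\sim v}g(d_v,d_w),\qquad \Phi(D)=\sum_{z=1}^{2m}g(a_z,b_z).$$
Thus $\Phi(D)$ pairs the smallest degrees with the largest.

**Lemma 1.** *If $G\in\mathcal G(D)$, then $\Phi(G)\le2\Phi(D)$.*

*Proof.* Give the ordered edges $(v,w)$ distinct indices $x=x(v,w)$ with $a_x=d_v$. Put $y=2m+1-x(w,v)$, so that $b_y=d_w$. With $z=\min\{x,y\}$, monotonicity gives
$$g(d_v,d_w)\le g(a_z,b_z)\le g(a_x,b_x)+g(a_y,b_y).$$
Both $x$ and $y$ run once through $1,\dots,2m$. Summing proves the claim. ∎

We use the following standard facts [16][17][18].

**Lemma 2.**

*(i) (Harris) An increasing function and a decreasing function of finitely many independent bits have nonpositive covariance.*

*(ii) (Entropy inequality) For laws $P,Q$ on a finite set, $\mathbb E_PY\le \mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^Y$. In particular, $P(\mathcal E)\le(\mathrm{KL}(P\|Q)+\ln2)/\ln(1/Q(\mathcal E))$.*

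*(iii) (Chernoff) A binomial variable with mean at least $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$. One with mean at most $\mu$ is at least $2\mu$ with probability at most $e^{-\mu/3}$.*

*(iv) (Erdős–Gallai) Integers $r_1\ge r_2\ge\dots\ge0$ with even sum are the degrees of a simple graph if, for every $k$,*
$$\sum_{i\le k}r_i\le k(k-1)+\sum_{i>k}\min\{r_i,k\}.$$

### 4.2 A Guarantee for Every Graph

**Theorem 1.** *There is an absolute constant $C$ such that, for every graph $G$ and all $p_a,p_u\in(0,1]$, FDA satisfies*
$$\mathbb E\Lambda(\sigma)\le C\,\Phi(G).$$
*Consequently, $R(D)\le2C\,\Phi(D)$ for every graphic sequence $D$.*

FDA is defined in Section 6, and the proof is in Appendix A.

### 4.3 The Matching Lower Bound

**Theorem 2.** *For every $\eta\in(0,1)$, there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $p_a,p_u\in(0,1-\eta]$. Let $D$ be any sequence of $n$ integers in $[1,n^{1/5}]$ with even sum. Then*
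$$R(D)\ge c\,\Phi(D).$$

The proof is in Appendix B. The hard graphs have degree sequence exactly $D$. The rates may be unequal and may tend to zero. Some upper restriction on them is needed, since $R(D)=0$ when $p_a=p_u=1$.

### 4.4 $(1-\epsilon)$-Perfect DA Quantification

Call $G$ *$(\epsilon,\gamma)$-asymmetric* if every permutation moving more than $\epsilon n$ users has link error at least $\gamma m$. On any such graph, Theorem 1 and Markov's inequality give
$$\Pr(\text{FDA is not }(1-\epsilon)\text{-perfect})\le \frac{C\Phi(G)}{\gamma m}.\tag{1}$$
The next theorem shows that the resulting condition has the right order.

**Theorem 3.** *Fix $\epsilon,\eta\in(0,1)$, and put $\ell=\ln n+d\ln d$. Let $\mathcal A$ be the class of $(\epsilon,\gamma)$-asymmetric graphs with maximum degree at most $d$ and at least $nd/4$ edges. Let $n\to\infty$.*

*(i) If $q\gamma^2d^2/\ell\to\infty$, then FDA is $(1-\epsilon)$-perfect with probability tending to $1$, uniformly over $\mathcal A$.*

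*(ii) Suppose that $d\le\sqrt n$ divides $n$, that $p_a,p_u\le1-\eta$, that $\gamma\le\epsilon^2/1000$, and that $\gamma d^2/\ell\to\infty$. If $q\gamma^2d^2/\ell\to0$, then for every scheme there is a graph in $\mathcal A$ on which it identifies $o(n)$ users in expectation.*

The proof is in Appendix C. The condition $\gamma d^2/\ell\to\infty$ ensures that the graphs constructed there are asymmetric.

## 5. EVALUATION ON DEGREE SEQUENCES

Assume $p_a,p_u\le1-\eta$. Let all degrees lie in $[d,b]$, where $1\le d\le b\le n^{1/5}$. Suppose users of degree $d$ carry at least a third of the degree sum, and so do users of degree $b$. The case $b=d$ is allowed.

The largest term of $\Phi(D)$ is $g(d,b)$, and a constant fraction of the terms equal it. Theorems 1 and 2 therefore give
$$\frac{R(D)}m=\Theta_\eta\left(\min\left\{1,\sqrt{\frac{\ln n+d\ln b}{qd^2}}\right\}\right).$$

**Table 1: When $R(D)=o(m)$ at constant rates in $(0,1)$.**

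| Degree sequence | Necessary and sufficient condition |
|---|---|
| Regular, $b=d$ | $d/\sqrt{\ln n}\to\infty$ |
| Hubs of degree $b$ | $d/(\sqrt{\ln n}+\ln b)\to\infty$ |
| Hubs of degree $\lfloor n^{1/5}\rfloor$ | $d/\ln n\to\infty$ |

In every row, the average degree lies between $d$ and $3d$. The critical average degree thus ranges from $\sqrt{\ln n}$ to $\ln n$, depending on the hubs. For sparse Erdős–Rényi graphs, any diverging average degree suffices [5].

## 6. OPTIMIZATION BASED DA

### 6.1 Forest-Penalized DA

Common edges are convincing when the mapping that produces them has a short description. Naming a user and its image costs order $\ln n$. Extending the mapping along a common edge only requires choosing one neighbor in each graph.

Let $F$ be a rooted forest with vertex set $U$ and edges in $J_\sigma$. Isolated roots are allowed. Write $r(F)$ for the number of roots and $v^-$ for the parent of a non-root $v$. The *length* of $F$ is
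$$L(F,\sigma)=4|U|+3r(F)\ln n+\sum_{v\text{ non-root}}\ln\big(\deg_A(v^-)\deg_B(\sigma(v^-))\big).$$
The empty forest has length $0$.

Different parts of a graph can be aligned to different accuracies, so we use several scales. Put $K=\lfloor\log_2n\rfloor$ and $\lambda_k=2^{-k}$. A *certificate* for $\sigma$ consists of sets
$$V\supseteq U_1\supseteq\dots\supseteq U_K\supseteq U_{K+1}=\emptyset$$
and, for each $k\le K$, a rooted forest $F_k\subseteq J_\sigma$ with vertex set $U_k$. Let $X_k$ count the edges of $J_\sigma$ that lie inside $U_k$ but not inside $U_{k+1}$.

> **Algorithm 1: FDA.** Among all mappings and all their certificates, maximize
> $$\mathrm{score}=\sum_{k=1}^K\left[(1-\lambda_k)X_k-\frac{L(F_k,\sigma)}{\lambda_k}\right].$$
> Return a maximizing mapping.

The score depends only on the two observed graphs and the proposed mapping between them. The attacker can therefore compute it.

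### 6.2 Comparison with $A^*$

Ji et al. conclude from their random-graph analysis that minimizing the DA Error is optimal. This conclusion does not extend to fixed graphs.

**Theorem 4.** *Let $n\to\infty$ along integers divisible by $d=\lfloor\ln n\rfloor$. Let $G$ consist of $n/d$ disjoint $d$-cliques, and let $p_a=p_u=d^{-2/5}$. With probability tending to $1$, every minimizer of the DA Error has $\Lambda(\sigma)>m/80$. In contrast, FDA has $\mathbb E\Lambda(\sigma)=O(md^{-1/10}\sqrt{\ln d})=o(m)$.*

The proof is in Appendix D. The scheme $A^*$ fails because it can collect many small accidental matches between different cliques. FDA charges a root for each of them.

## 7. IMPLICATIONS AND DISCUSSION

**Degrees can certify that links are exposed.** A data owner can compute $\Phi(G)$ in linear time. When $\Phi(G)=o(m)$, a computationally unbounded attacker can align the data up to an approximate automorphism, whatever the clustering or community structure. Turning this into identification requires asymmetry, as in (1).

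**The certificate cannot be substantially strengthened.** In the range of Theorem 2, any link-error guarantee based only on $D,p_a,p_u$ has order at least $\Phi(D)$. A better guarantee must use further properties of the graph.

**A large value of $\Phi$ does not certify safety.** The lower bound concerns the hardest graphs with the given degrees. A particular dataset may be much easier to attack. Our constants are also unoptimized, so we make no numerical claims about the datasets in [1].

## 8. CONCLUSION AND FUTURE WORK

We determined the minimax link error, up to constants, for every degree sequence with degrees in $[1,n^{1/5}]$ and all sampling rates bounded away from $1$. The upper bound needs neither restriction.

Three questions remain: (i) the rate for sequences with larger hubs, where realizability constrains the graph; (ii) the dependence on $1-p_a$ and $1-p_u$ when these tend to zero; and (iii) the graph classes on which an efficient attack attains the rate.

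## APPENDIX

## A. PROOF OF THEOREM 1

We show that no certificate scores much more than $q(m-\Lambda(\sigma))$. We then give the identity a certificate with expected score at least $qm-O(q\Phi(G))$.

### A.1 No Certificate Scores Too High

Fix $\lambda\in(0,1)$. Consider all tuples $(U,U',\varphi,F)$ in which

- $U\subseteq V$ is nonempty and $U'\subseteq U$;
- $\varphi:U\to V$ is injective;
- $F$ is a rooted forest on $U$ with $F\subseteq E$ and $\varphi(F)\subseteq E$.

Among the pairs $e$ inside $U$ but not inside $U'$, let $M$ count those with $e\in E$ and $\varphi(e)\in E$. Let $X$ count those with $e\in A$ and $\varphi(e)\in B$. Call the tuple *present* if $F\subseteq A$ and $\varphi(F)\subseteq B$. Define
$$Z_\lambda=\sum_{\text{present tuples}}\exp\big(\lambda(1-\lambda)X-\lambda qM-L(F,\varphi)\big).$$

**Lemma 3.** $\mathbb EZ_\lambda\le1/n$.

*Proof.* Condition on a given tuple being present. Its forest edges contribute at most $|U|$ to $X$. The other pairs contribute at most $M$ independent Bernoulli$(q)$ variables, since $\varphi$ is injective and $A,B$ are independent. As $\lambda(1-\lambda)\le\ln(1+\lambda)$, the conditional expectation of $e^{\lambda(1-\lambda)X-\lambda qM}$ is at most $e^{|U|}$.

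This factor is increasing in the unconditioned sampling bits, while $e^{-L}$ is decreasing in them. Harris's inequality gives
$$\mathbb EZ_\lambda\le\mathbb E\sum_{\text{present tuples}}e^{|U|-L(F,\varphi)}.$$

We bound the last sum for arbitrary $A,B$. There are at most $4^s$ shapes of ordered rooted forests on $s$ vertices, and $2^s$ choices of $U'$. Fix a shape with $r$ roots. Weight each of its embeddings in $A$ by $\prod_v1/\deg_A(v^-)$, with the product over non-roots. Choosing parents before children shows that these weights sum to at most $n^r$. The same holds for $B$. Since $n^{2r}n^{-3r}\le1/n$, the sum is at most
$$\frac1n\sum_{s\ge1}(8e^{-3})^s\le\frac1n.\qquad∎$$

Take any $\sigma$ and any certificate. Each nonempty level gives a present tuple $(U_k,U_{k+1},\sigma|_{U_k},F_k)$, whose count $M$ we denote by $M_k$. Hence
$$\lambda_k(1-\lambda_k)X_k-\lambda_kqM_k-L(F_k,\sigma)\le\ln Z_{\lambda_k}\le Z_{\lambda_k}.$$
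Different levels count disjoint sets of pairs, so $\sum_kM_k\le m-\Lambda(\sigma)$. Thus every certificate satisfies
$$\mathrm{score}\le q(m-\Lambda(\sigma))+\sum_{k=1}^K2^kZ_{\lambda_k}.\tag{2}$$
By Lemma 3, the last sum has expectation at most $2$.

### A.2 The Sets of a Good Certificate

Isolated users of $G$ are left out of all the sets below. For each other user, put
$$g_v=\frac1{d_v}\sum_{w\sim v}g(d_v,d_w),$$
so that $\sum_vd_vg_v=\Phi(G)$. For $k\ge1$, let $W_k=\{v:g_v\le\lambda_k/100\}$. Since $g_v\ge\sqrt{\ln2}/n$, we have $W_k=\emptyset$ for $k>K$.

Let $U_k$ be the largest subset of $W_k$ in which each member $v$ has at least $d_v/4$ neighbors in $G$. This property is closed under unions, so the sets $U_k$ are well defined and nested.

We can obtain $U_k$ from $W_k$ by repeatedly deleting a user with fewer than $d_v/4$ remaining neighbors. Let $S$ be the deleted set. When $v$ is deleted, call its edges to remaining users *forward* and its other edges *backward*. Each backward edge either meets $V\setminus W_k$ or is a forward edge of an earlier deleted user. Therefore
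$$\tfrac34\mathrm{vol}(S)\le\mathrm{vol}(V\setminus W_k)+\tfrac14\mathrm{vol}(S).$$
It follows that the number $O_k$ of edges of $G$ not inside $U_k$ is at most $3\,\mathrm{vol}(V\setminus W_k)$.

For the identity mapping, the common graph $J=A\cap B$ contains each edge of $G$ independently with probability $q$. At most $O_{k+1}$ edges of $G$ belong to level $k$. Hence
$$\begin{aligned}
m-\frac1q\mathbb E\sum_k(1-\lambda_k)X_k
&\le O_1+\sum_{k\ge1}\lambda_kO_{k+1}=2\sum_{k\ge1}\lambda_kO_k\\
&\le6\sum_vd_v\sum_{k:\lambda_k<100g_v}\lambda_k\le1200\,\Phi(G).
\end{aligned}\tag{3}$$

### A.3 The Forests of a Good Certificate

Call a neighbor $w$ *cheap for $v$* if $g(d_v,d_w)\le8g_v$. By Markov's inequality, at most $d_v/8$ neighbors are not cheap. So each $v\in U_k$ has at least $d_v/8$ cheap neighbors in $U_k$.

For $v\in W_1$, we have $8g_v\le1/25$. Every cheap neighbor $w$ therefore satisfies
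$$\frac{\ln n}{d_v}+\ln(2d_vd_w)\le64qd_vg_v^2\le\frac{qd_v}{625}.\tag{4}$$
In particular, $qd_v\ge625\ln(2d_v)$.

Fix $k$. Form a digraph on $U_k$ with an arc $w\to v$ whenever $vw\in J$ and $w$ is cheap for $v$. A *source* is a strongly connected component with no entering arc. Choose one root in each source. Every user of $U_k$ is reachable from a root, so there is a spanning forest $F_k$ whose arcs point away from these roots.

**Lemma 4.** *The expected number of sources is at most $33\sum_{v\in U_k}1/d_v$.*

*Proof.* Call a source $S$ *light* if $\sum_{v\in S}1/d_v<1/32$. There are at most $32\sum_{v\in U_k}1/d_v$ other sources.

Given $s$, call a user *big* if its degree exceeds $16s$. In a light source of size $s$, more than $s/2$ users are big. Each of them has exactly that source as its set of ancestors, counting itself.

Fix $s$ and a big user $v$. Explore its ancestors as follows. To process a discovered user $x$, test for membership in $J$ each edge from $x$ to an undiscovered cheap neighbor in $U_k$. Each success discovers a new user. No edge is tested twice, so the outcomes can be read from an i.i.d. Bernoulli$(q)$ sequence.

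Suppose $v$ lies in a light source of size $s$. The exploration then has only $s-1$ successes. Each big user $x$ in the source causes at least $d_x/8-s\ge d_x/16$ tests, and $qd_x/16\ge27$ by (4). The total number $T$ of tests thus satisfies
$$qT\ge\max\{qd_v/16,\,13s\}\ge qd_v/32+6s.$$

For a fixed integer $T_0$, Markov's inequality gives
$$\Pr(\mathrm{Bin}(T_0,q)<s)\le e^s(1-q+q/e)^{T_0}\le e^{s-qT_0/2}.$$
Take $T_0=\lceil d_v/32+6s/q\rceil$. The probability that $v$ lies in a light source of size $s$ is then at most $e^{-qd_v/64-2s}\le e^{-2s}/d_v$. Summing over $s$ and big $v$ bounds the expected number of light sources by $\sum_{v\in U_k}1/d_v$. ∎

A non-root with parent $w$ contributes at most $2\ln d_w$ to the last term of the length, and $w$ is cheap for it. Lemma 4 and (4) give
$$\mathbb EL(F_k,\mathrm{id})\le C_1q\sum_{v\in W_k}d_vg_v^2$$
for an absolute constant $C_1$. Consequently,
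$$\sum_k\frac{\mathbb EL(F_k,\mathrm{id})}{\lambda_k}\le C_1q\sum_vd_vg_v^2\sum_{k:\lambda_k\ge100g_v}\frac1{\lambda_k}\le C_1q\,\Phi(G).\tag{5}$$

### A.4 Completing the Proof

By (3) and (5), the maximum score has expectation at least $qm-C_2q\Phi(G)$, where $C_2=1200+C_1$. Applying (2) to the output of FDA gives
$$\mathbb E\Lambda(\sigma)\le\min\{m,\ C_2\Phi(G)+2/q\}.$$
Since $d_v\le m$, we also have
$$\Phi(G)\ge2m\min\{1,\sqrt{(\ln2)/(qm)}\}\ge\min\{m,1/q\}.$$
Thus $\mathbb E\Lambda(\sigma)\le(C_2+2)\Phi(G)$. The bound on $R(D)$ follows from Lemma 1. ∎

## B. PROOF OF THEOREM 2

It suffices to bound the average error under a prior on $\mathcal G(D)$. Throughout, $n$ is sufficiently large in terms of $\eta$.

We may assume $p_a\le p_u$. Indeed, after a uniform relabeling of the prior graph, the attacker sees $A$ and $B$ under independent uniform relabelings. This problem is symmetric in the two samples, because $\Lambda(\sigma^{-1})=\Lambda(\sigma)$. Revealing the relabeling of the sample with the larger rate can only help the attacker.

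### B.1 Block Priors

A *block* $\beta$ consists of disjoint sets $R_\beta,C_\beta\subseteq V$ of equal size $t_\beta\ge2$, called its rows and columns. Its *cells* are the $t_\beta^2$ row–column pairs.

A *block prior* is given by a fixed graph $H$ and a family of blocks whose cell sets are disjoint from each other and from $H$. In each block, independently choose a uniform perfect matching $\Pi_\beta$ between the rows and the columns. The graph $G$ consists of $H$ and all cells outside these matchings. Its degrees do not depend on the matchings.

The first lemma shows that moving users out of their blocks causes link errors.

**Lemma 5.** *Let $h_\beta=\mathbb E|\{v\in R_\beta:\sigma(v)\in R_\beta\cup C_\beta\}|$. If*
$$\sum_\beta h_\beta\le\frac{\eta^4}6\sum_\beta t_\beta,\tag{6}$$
*then $\mathbb E\Lambda(\sigma)\ge(\eta^4/12)\sum_\beta t_\beta$.*

*Proof.* In each block, fix $\lfloor t_\beta/2\rfloor\ge t_\beta/3$ disjoint pairs of rows. For each pair, condition on the unordered set of its two matched columns. This defines a $2\times2$ *square* with two possible states, each containing two edges. The states are independent and uniform.

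Call a square *silent* if none of its cells lies in $A\cup B$. In either state, this has probability $(1-p_a)^2(1-p_u)^2\ge\eta^4$.

Now condition also on $A,B,\pi$ and the scheme's randomness. This determines $\sigma$. The likelihood factors over squares, so their states remain independent, and the states of silent squares remain uniform.

Suppose a square of block $\beta$ is silent and its first row $v$ has $\sigma(v)\notin R_\beta\cup C_\beta$. For each of the two cells $f$ of the square in that row, $\sigma(f)$ lies outside the square. Hence exactly one of $f,\sigma(f)$ is an edge with conditional probability $1/2$. The total number of pairs $f$ with this property is $2\Lambda(\sigma)$. Therefore
$$2\mathbb E\Lambda(\sigma)\ge\sum_\beta(\eta^4t_\beta/3-h_\beta),$$
and (6) gives the claim. ∎

The next lemma shows that a block carries only $O_\eta(q)$ information, whatever its size.

**Lemma 6.** *Restrict $A$ and $B$ to one block of size $t$. Let $Q_a$ include each cell independently with probability $p_a(1-1/t)$. Then*
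$$\mathrm{KL}(P_{A,B}\|Q_a\times P_B)\le C_\eta q,\qquad C_\eta=16\eta^{-2}e^{4/\eta}.$$

*Proof.* For a rate $p\le1-\eta$, put $\bar p=p(1-1/t)$ and $\theta=p^2/(\bar p(1-\bar p))$. Then $\theta$ increases with $p$ and is at most $2p/\eta$.

Let $\mathcal L_\Pi$ be the likelihood ratio of a rate-$p$ sample given $\Pi$, relative to the law $Q$ of i.i.d. Bernoulli$(\bar p)$ cells. For two matchings, put $X=|\Pi\cap\Pi'|-1$. Then
$$\mathbb E_Q\mathcal L_\Pi\mathcal L_{\Pi'}=\prod_f\Big(1+\theta\big(1_{f\in\Pi}-\tfrac1t\big)\big(1_{f\in\Pi'}-\tfrac1t\big)\Big)\le e^{\theta X}.\tag{7}$$
Here each factor is nonnegative, being the expectation of a product of likelihood ratios.

For independent uniform matchings, $X+1$ is the number of fixed points of a uniform permutation. Its factorial moments are at most $1$. Thus, for $\lambda\ge0$,
$$\ln\mathbb Ee^{\lambda X}\le e^\lambda-1-\lambda\le\lambda^2e^\lambda.\tag{8}$$

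Use subscripts $a,u$ for the two rates, so that $\theta_a\le\theta_u$. Let $\langle\cdot\rangle$ average over two independent draws $\Pi,\Pi'$ from the posterior given $B$. By Jensen's inequality, a KL divergence is at most the logarithm of the second moment of the likelihood ratio. Combining this with (7) and Jensen's inequality again,
$$\mathrm{KL}(P_{A,B}\|Q_a\times P_B)\le\mathbb E_B\ln\langle e^{\theta_aX}\rangle\le\frac{\theta_a}{\theta_u}\mathbb E_B\ln\langle e^{\theta_uX}\rangle.$$

Write $\langle e^{\theta_uX}\rangle=Y/Z^2$, where the following averages are over the prior:
$$Z=\mathbb E_\Pi\mathcal L_\Pi(B),\qquad Y=\mathbb E_{\Pi,\Pi'}\big[\mathcal L_\Pi(B)\mathcal L_{\Pi'}(B)e^{\theta_uX}\big].$$
Since $Z=dP_B/dQ_u$, we have $\mathbb E_B\ln Z\ge0$. By (7) and (8),
$$\mathbb E_B\ln(Y/Z^2)\le\ln\mathbb E_B(Y/Z)\le\ln\mathbb E_{Q_u}Y\le\ln\mathbb Ee^{2\theta_uX}\le4\theta_u^2e^{2\theta_u}.$$
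The divergence is therefore at most $4\theta_a\theta_ue^{2\theta_u}\le C_\eta q$. ∎

**Lemma 7.** *Let $\mathcal B$ be a family of blocks of a common size. Suppose $S_N$ acts on $V$, preserving $H$ and the union of the cells of $\mathcal B$, and fixing every user of every other block. Write $\pi=\pi_0\circ\tau$, where $\pi_0$ is a uniform permutation of $V$ and $\tau\in S_N$ is uniform and independent of it.*

*Let $M\in[0,1]^{N\times N}$ be determined by $\hat\sigma\circ\pi_0$ and have column sums at most $r<N$. Then*
$$\frac1N\,\mathbb E\sum_iM(i,\tau(i))\le\frac{C_\eta q|\mathcal B|/N+2}{\ln(N/r)}.$$

*Proof.* Define a reference experiment $Q$ by replacing $A$, on each block of $\mathcal B$, with an independent draw from $Q_a$. By Lemma 6, the divergence between the two laws of $(\pi_0,\tau,A,B,\hat\sigma)$ is at most $C_\eta q|\mathcal B|$.

Under $Q$, the law of $(\tau(A),B)$ does not depend on $\tau$. Thus $M$ and $\tau$ are independent. Put $\lambda=\ln(N/r)$. Using $e^{\lambda x}\le1+xe^\lambda$ on $[0,1]$, we have for each fixed $M$
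$$\mathbb E_\tau e^{\lambda\sum_iM(i,\tau(i))}\le\frac1{N!}\prod_j\sum_ie^{\lambda M(i,j)}\le\frac{(2N)^N}{N!}\le e^{2N}.$$
Apply Lemma 2(ii). ∎

We will build disjoint gadgets on users of total degree at most $m$, and then supply all missing degrees by one fixed graph, included in $H$.

This completion is always possible. The missing degrees $r_i$ lie in $[0,\Delta]$ and have an even sum $s\ge m\ge n/2\ge2\Delta^2$. For $k>\Delta$, the inequality in Lemma 2(iv) follows from $k\Delta\le k(k-1)$. For $k\le\Delta$, it follows from
$$\sum_{i>k}\min\{r_i,k\}\ge\frac k\Delta(s-\Delta^2)\ge k\Delta.$$
In both constructions, every cell and every fixed gadget edge has an endpoint whose degree is already complete. The completion therefore uses none of these pairs.

Fix $\kappa\in(0,1)$ with $C_\eta\kappa^2\le\eta^4/100$.

### B.2 Hiding Whole Communities

Put
$$\Phi_1=\sum_v\min\{d_v,\sqrt{(\ln n)/q}\}\ge n.$$
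For each degree $d$ held by $n_d\ge\sqrt n$ users, set
$$\alpha=\min\{d,\lfloor\kappa\sqrt{(\ln n)/q}\rfloor\},\qquad t=\lfloor d/\alpha\rfloor+1,\qquad\rho=d-\alpha(t-1).$$
Then $\alpha\ge1$, $t\ge2$ and $0\le\rho<\alpha$.

A *plate* has two sides, each consisting of $\alpha$ groups of $t$ users. Every two groups on opposite sides form a block. A gadget consists of two plates joined by a fixed $\rho$-regular bipartite circulant. It has $2\alpha^2$ blocks and $4\alpha t\le8d$ users, all of degree $d$.

Build $N=\lfloor n_d/(8\alpha t)\rfloor\ge n^{1/4}$ copies. They use between a quarter and a half of the users of degree $d$. Let $S_N$ permute these copies.

Consider the pairs $(v,\beta)$ with $\beta$ a block of copy $i$ and $v\in R_\beta$. Let $M(i,j)$ be the fraction of them for which $\hat\sigma\circ\pi_0$ sends the counterpart of $v$ in copy $j$ into $R_\beta\cup C_\beta$. An image lies in at most one copy, so the column sums are at most $1$. Over the blocks of these copies, Lemma 7 gives
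$$\frac{\sum h_\beta}{\sum t_\beta}\le\frac{2C_\eta\kappa^2\ln n+2}{(\ln n)/4}\le\frac{\eta^4}6.$$
Summing over $d$ proves (6).

The sum $\sum t_\beta$ equals $\alpha/2$ per gadget user, and $\alpha\ge(\kappa/2)\min\{d,\sqrt{(\ln n)/q}\}$. The omitted degree classes contribute at most $\Delta^2\sqrt n\le n^{9/10}$ to $\Phi_1$. Hence $\sum t_\beta\ge\kappa\Phi_1/32$. Lemma 5 yields
$$R(D)\ge c_1\Phi_1,\tag{9}$$
where $c_1>0$ depends only on $\eta$.

### B.3 Hiding Users with Common Hubs

Put $a_0=144/\eta^8$. Call a pair $a\le b\le\Delta$ *heavy* if $a\ln(2ab)\ge a_0\ln n$. For a heavy pair, $a\ge a_0$ because $2ab\le n$. Also $b\ln(2b^2)\ge\ln n$, so $b\to\infty$ uniformly.

For a heavy pair, set
$$\alpha=\min\{a,\lfloor\kappa\sqrt{a(\ln b)/q}\rfloor\},\quad t=\lfloor a/\alpha\rfloor+1,\quad\rho=a-\alpha(t-1),\quad N=t\lfloor b/t\rfloor.$$
For large $n$, these satisfy
$$\alpha\ge\sqrt a\ge12/\eta^4,\qquad t\le2\sqrt b,\qquad b/2\le N\le b,\qquad \ln(N/t)\ge\tfrac13\ln b.$$
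Since $\ln n+a\ln(2ab)\le6a\ln b$, we also have
$$\alpha\ge\kappa\,a\,g(a,b)/5.\tag{10}$$

A gadget has $N$ row users of prescribed degree $a$, divided into groups of size $t$. It has $\alpha t+\rho\le2a$ column users of prescribed degree $b$. The first $\alpha t$ columns are divided into $\alpha$ groups of size $t$, and each row group forms a block with each column group. The other $\rho$ columns are joined to all rows in $H$. Every row now has degree $a$, and every column has degree at most $b$.

Let $S_N$ permute the rows of one gadget. Set $M(i,j)=1$ if $\hat\sigma\circ\pi_0$ sends row $j$ into the group of row $i$, and set it to $0$ otherwise. The column sums are at most $t$. The number of blocks divided by $N$ is
$$\alpha/t\le\alpha^2/a\le\kappa^2(\ln b)/q.$$
By Lemma 7, the expected fraction of rows that $\sigma$ keeps in their own group is at most
$$\frac{3(C_\eta\kappa^2\ln b+2)}{\ln b}\le\frac{\eta^4}{12}.$$
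Each row lies in $\alpha$ blocks, and its image is a column of at most one of them. This adds at most $1/\alpha\le\eta^4/12$ to $\sum h_\beta/\sum t_\beta$. Thus (6) holds for each gadget.

Let $z_{ab}$ count the indices $z\le m/2$ with $(a_z,b_z)=(a,b)$. For each heavy pair, build $\lfloor z_{ab}/(2ab)\rfloor$ gadgets. Their rows have total prescribed degree at most $z_{ab}$, and so do their columns. Charge these totals to the corresponding entries among the first and the last $\lfloor m/2\rfloor$ positions of the sorted list, respectively. The two ranges are disjoint. Hence there are enough users of each degree to make all the gadgets disjoint, and their total degree is at most $m$.

Put $\Phi_2=\sum_{(a,b)\text{ heavy}}z_{ab}\,g(a,b)$. Each gadget contributes $N\alpha\ge b\alpha/2$ to $\sum t_\beta$, and there are at most $\Delta^2$ pairs. By (10), $\sum t_\beta\ge\kappa\Phi_2/20-\Delta^4$. Lemma 5 gives
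$$R(D)\ge c_2\Phi_2-\Delta^4,\tag{11}$$
where $c_2>0$ depends only on $\eta$.

### B.4 Completing the Proof

The terms $g(a_z,b_z)$ are nonincreasing, so $\Phi(D)\le5\sum_{z\le m/2}g(a_z,b_z)$. In this range, $a_z\le b_z$. For a pair that is not heavy,
$$g(a,b)\le\sqrt{1+a_0}\,\min\{1,\sqrt{(\ln n)/q}\,/a\}.$$
It follows that $\Phi(D)\le5\sqrt{1+a_0}\,\Phi_1+5\Phi_2$.

By (9), $R(D)\ge c_1n\ge\Delta^4$, so (11) gives $2R(D)\ge c_2\Phi_2$. Combining this with (9) proves the theorem. ∎

## C. PROOF OF THEOREM 3

Every $G\in\mathcal A$ has $\Phi(G)=O(n\sqrt{\ell/q})$. Part (i) therefore follows from (1).

### C.1 Maps That Almost Preserve Cliques

Let $H$ be a disjoint union of $N=n/d$ cliques of size $d\ge2$. For a permutation $\sigma$, let $S(\sigma)$ consist of the users $v$ such that more than half of $v$'s clique is sent into the clique containing $\sigma(v)$. We use three facts.

(a) If $\sigma$ sends $x$ edges of $H$ outside $H$, then $|V\setminus S(\sigma)|\le4x/d$. Indeed, each user outside $S(\sigma)$ meets at least $d/2$ such edges.

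(b) Within each clique, $S(\sigma)$ is either empty or a strict majority sent into one clique. So there are at most $N^N(d+1)^n\le e^{2n\ell/d}$ possible restrictions $\sigma|_{S(\sigma)}$.

(c) Every edge of $H$ between $S(\sigma)$ and its complement is sent outside $H$.

### C.2 The Construction Is Asymmetric

Put $\delta=60\gamma/\epsilon\le\epsilon/16$. Obtain $G$ by deleting each edge of $H$ independently with probability $\delta$. The hypotheses give $\delta d^2/\ell\to\infty$, and hence $d\to\infty$. With probability $1-o(1)$, at most $\delta nd$ edges are deleted, and then $m\ge nd/4$.

On this event, suppose $\sigma$ moves more than $\epsilon n$ users and $\Lambda(\sigma)<\gamma m$. It sends at most $2\delta nd$ edges of $H$ outside $H$. By (a), $|V\setminus S(\sigma)|\le8\delta n\le\epsilon n/2$. Thus $\varphi=\sigma|_{S(\sigma)}$ moves at least $\epsilon n/2$ users.

Now fix any restriction $\varphi$ from (b) that moves this many users. At least
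$$\tfrac12(\epsilon n/2)(d/2-2)\ge\epsilon nd/10$$
edges $f$ of $H$ inside its domain satisfy $\varphi(f)\in H\setminus\{f\}$. Each set $\{f,\varphi(f)\}$ meets at most two others, so at least a third of these sets can be chosen pairwise disjoint.

For the chosen sets, the events "$f\in E$ and $\varphi(f)\notin E$" are independent, each with probability $\delta(1-\delta)\ge\delta/2$. Except with probability $e^{-\epsilon\delta nd/480}$, at least $\epsilon\delta nd/120\ge\gamma m$ of them occur. Since $\delta d^2/\ell\to\infty$, a union bound using (b) shows that $G\in\mathcal A$ with probability $1-o(1)$.

### C.3 Users Cannot Be Identified

The pairs $(1_{f\in A},1_{f\in B})$, for $f\in H$, are independent. The mutual information of two bits is at most their $\chi^2$-divergence from independence, which equals their squared correlation. Here that is at most $q\delta^2/\eta^2$. Let $Q$ be the experiment in which $A$ and $B$ are independent with the same marginals. Then
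$$\mathrm{KL}(P\|Q)\le ndq\delta^2/\eta^2=o(n\ell/d).$$

Write $\pi=\pi_0\circ\tau$, where $\pi_0$ is uniform and $\tau$ is an independent uniform automorphism of $H$. Under $Q$, the map $\hat\sigma\circ\pi_0$ is independent of $\tau$.

Fix $\xi\in(0,1)$. A set of at least $\xi n$ users meets at least $\xi N$ cliques. Using $x!/(x-j)!\ge(x/e)^j$, the probability that $\tau$ takes prescribed values on this set is at most $(e/N)^{\xi N}(e/d)^{\xi n}$. Since $N\ge\sqrt n$ and $d\to\infty$,
$$Q(\text{at least }\xi n\text{ users are identified})\le2^n(e/N)^{\xi N}(e/d)^{\xi n}\le e^{-\xi n\ell/(4d)}$$
for large $n$.

By Lemma 2(ii), the same event has $P$-probability $o(1)$. As $\xi$ was arbitrary, the expected number of identified users is $o(n)$. This remains true after conditioning on $G\in\mathcal A$, and therefore holds for some fixed member of $\mathcal A$. ∎

## D. PROOF OF THEOREM 4

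The bound for FDA follows from Theorem 1, since $qd=d^{1/5}$ and $\ln n<d+1$. For $A^*$, we use facts (a)–(c) of Appendix C with $H=G$.

**Clique-preserving maps have few common edges.** There are $e^{O(n\ln d)}$ restrictions in (b). For each, the number of common edges inside its domain is binomial with mean at most $qm\le nd^{1/5}/2$. By Lemma 2(iii) and a union bound, with probability $1-o(1)$ each has at most $nd^{1/5}$ common edges.

**An accidental map has many common edges.** Put $s=\lfloor d^{13/20}\rfloor$ and $\mu=d^{-2/5}(s-1)\sim d^{1/4}$. Divide each clique into ordered groups of size $s$, leaving $o(n)$ users over in total. The graphs induced by $A$ and by $B$ on these groups are i.i.d. labeled graphs on $s$ vertices.

Call such a graph *typical* if all its degrees lie in $[\mu/2,2\mu]$. This has probability at least $1-2se^{-\mu/8}=1-o(1)$. The number of typical graphs is at most
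$$(s+1)^{2\mu s}=e^{O(d^{9/10}\ln d)}=n^{o(1)}.$$
For each typical graph, its numbers of occurrences in $A$ and in $B$ differ by $O(\sqrt n)$ in expectation. The total expected discrepancy is $n^{1/2+o(1)}=o(n/s)$.

With probability $1-o(1)$, we can therefore match almost all groups of $A$ to distinct groups of $B$ carrying the same typical graph. This gives a partial injection $\psi$ with a set of at least $\mu n/5$ common edges, of maximum degree at most $2\mu$.

**A map with small link error is not optimal.** Assume both events hold. Suppose $\Lambda(\sigma)\le m/80$, and put $S=S(\sigma)$. By (a), $|V\setminus S|\le n/40$.

Define $\sigma'$ to equal $\sigma$ outside $S$, and to equal $\psi$ on those $v\in S$ for which $\psi(v)$ is defined and lies in $\sigma(S)$. Extend it arbitrarily to a bijection from $S$ to $\sigma(S)$. At most $n/20$ users in the domain of $\psi$ are discarded. Hence $\sigma'$ has at least
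$$\mu n/5-2\mu n/20=\mu n/10>nd^{1/5}$$
common edges inside $S$, for large $n$.

The common edges inside $V\setminus S$ are unchanged. By (c), $\sigma$ has no common edges between $S$ and $V\setminus S$. Thus $|J_{\sigma'}|>|J_\sigma|$, and $\sigma$ does not minimize the DA Error. ∎
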